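# Learning Power of Hierarchies of Learning Automata and an Exponential Separation from Teams

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feedforward networks of learning automata using the $L_{R-I}$ algorithm are studied for two class pattern recognition, and the problems they can learn in polynomial time are determined. The automata share a learning parameter which is low in relation to their number, the fixed units of the network are unrestricted, and the target error is at most 0.45. A problem is shown to be learnable by such networks if and only if it is learnable from statistical queries and some random decision rule, chosen in advance, has inverse polynomial absolute correlation with the class. In particular, suitably wired hierarchical networks of polynomial size learn every halfspace on the Boolean cube, from uniform initial probabilities and with up to 45% label noise, under every distribution that gives the positive class probability at least 3/4. Every network of teams needs exponentially many steps for this problem, although each hierarchical network has the same approximating Ordinary Differential Equation (ODE) as a network of teams.**

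## I. Introduction

This paper concerns the connectionist systems of Thathachar and Phansalkar [1]. These are feedforward networks whose units are teams or tree hierarchies of learning automata [2]. All the automata receive one scalar reinforcement and use the Linear Reward-Inaction ($L_{R-I}$) algorithm. In a team, every automaton takes part in every update. In a hierarchy, only those on the activated path do.

The goal set in [1] is to learn the best action for each context. What is established there is an approximation by an ODE with local convergence properties, and the ODE has the same form for teams and hierarchies. Two questions remain. Which problems can these networks learn in reasonable time, without an initial bias toward the solution? Does the hierarchy contribute anything?

Hierarchies without context vectors can be $\epsilon$-optimal [3]. Global maxima can be reached asymptotically by changing the algorithm and adding random perturbations [4], and teams of continuous action automata have been used for noisy halfspaces [5]. Recent work on hierarchies [6] carries the local results of [1] over to systems without a shared signal. These works do not determine what is learnable in polynomial time.

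We answer both questions for two class problems and low learning parameters. Hierarchical networks learn exactly those problems which are learnable from statistical queries [7] and for which a weakly correlated rule can be guessed in advance (Theorem 1). On a problem of learning halfspaces, they take polynomial time while all networks of teams take exponential time (Theorem 5). The ODE therefore does not determine whether a network learns in polynomial time. Activation leaves the drift of an automaton unchanged, but controls its variance. We show that a network can use this variance to measure its environment.

The closest results concern other learning rules. Feldman [8] identified evolvability with learning from correlational queries, and our lower bound for teams adapts his argument. Abbe and Sandon [9] and Abbe et al. [10] showed that gradient descent on specially built networks can emulate general learning algorithms. We follow them in building the network around an algorithm. There, a gradient can write the answer to a query into a weight. Here, the drift contains only correlations with the class, which do not suffice. Like the networks of [9], [10], ours establish what is possible and are not meant as practical designs.

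Section II describes the model. Section III contains the characterization. Section IV applies it to pattern recognition and separates hierarchies from teams. Section V concludes the paper, and the main construction is given in the Appendix.

## II. Reinforcement Learning

### A. Environment

An environment is a distribution $D$ on pairs $(x,y)$, where $x\in\{0,1\}^n$ is the context vector and $y\in\{\pm1\}$ its class. An independent pair is drawn at each instant. The learning system sees $x$ and outputs a class. It receives $r=1$ if the output equals $y$, and $r=0$ otherwise.

A *rule* is a map $g:\{0,1\}^n\to\{\pm1\}$. Its correlation is $c(g)=E[yg(x)]$, and its error is $(1-c(g))/2$. A *problem* consists of a set $\mathcal P_n$ of environments for each $n\ge2$, with a target error $e^*(D)\le0.45$ for each environment. The target may, for instance, be the Bayes error.

*Definition 1:* A statistical query (SQ) algorithm with tolerance $\tau$ adaptively chooses functions $\psi(x,y)\in\{0,1\}$, receives for each a number within $\tau$ of $E\psi$, and outputs a rule. It may be randomized. Its error on $D$ is the worst expected error over all valid ways of answering, where an answer may depend on the queries made so far. A problem is *SQ learnable* if error $e^*(D)+\epsilon$ is attainable for all $D\in\mathcal P_n$ with the number of queries and $1/\tau$ polynomial in $n/\epsilon$.

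Bounded real valued queries reduce to these by thresholding, at polynomial cost.

*Definition 2:* A problem has a *head start* if there are distributions $P_n$ on rules such that
$$E_{g\sim P_n}|c(g)|\ge 1/\mathrm{poly}(n)\quad\text{for all }D\in\mathcal P_n .$$

For example, a constant rule gives a head start when the class probabilities differ by at least $1/\mathrm{poly}(n)$.

### B. Structure of the Learning System

The automata are numbered in feedforward order. Automaton $i$ has an action probability vector $p_i=(p_{ij})_j$. The *size* $N$ of the network is the total number of actions of all its automata.

The activation $a_i\in\{0,1\}$ of automaton $i$ is a fixed function of $x$ and of the actions of the activated automata before it. The output is a fixed function of $x$ and of the actions of all activated automata. In a *network of teams*, $a_i\equiv1$.

This covers the architecture of [1]. Conversely, such a network can be built from the units of [1]. Fixed threshold units compute the fixed functions. Each automaton is placed in the second level of a two level unit, whose first level selects either it or a constant subunit according to the input $a_i$. Fixed units are not counted in $N$, just as computation is not counted in Definition 1. Their number is bounded separately in Theorems 2 and 5.

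For the analysis, let every automaton draw an independent action $\alpha_i\sim p_i$, which is ignored if $a_i=0$. The vector $\alpha$ determines a rule $g_\alpha$. Any function $F(\alpha)$ is extended to arbitrary vectors $p$ by
$$F(p)=\sum_\alpha F(\alpha)\prod_i p_{i\alpha_i}.$$
With $f(\alpha)=(1+c(g_\alpha))/2$, we have $f(p)=E[r\mid p]$. The *team version* of a network has the same rules $g_\alpha$, but activates all automata at all times.

### C. Learning Algorithm

Let $e_j$ be the $j$th unit vector and $b\in(0,1)$ the learning parameter. The $L_{R-I}$ algorithm is
$$p_i(k+1)=p_i(k)+ra_i\delta_i,\qquad \delta_i=b\,(e_{\alpha_i}-p_i(k)).\tag{1}$$
We abbreviate the right side as $p+ra\delta$.

The wiring and the initial state may be drawn at random before learning starts, from a law that does not depend on $D$. The expected error at instant $k$ is $e(k)=1-Ef(p(k))$.

*Definition 3:* A problem is *learnable by hierarchical networks* if there is a constant $C\ge2$ with the following property. For all $n$ and $\epsilon\in(0,1/2)$, there are $b$ and a random network of size at most $N$ such that
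$$(4N)^6\le 1/b\le (n/\epsilon)^C,$$
and $e(k)\le e^*(D)+\epsilon$ for all $D\in\mathcal P_n$ and all $k\ge\lfloor b^{-C}\rfloor$.

The first inequality is the sense in which the learning parameter is low.

## III. Analysis

The main result is the following.

*Theorem 1:* A problem is learnable by hierarchical networks, in the sense of Definition 3, if and only if it is SQ learnable and has a head start.

Sufficiency follows from Theorem 2, and necessity from Theorems 3 and 4. Two preliminary lemmas come first.

*Lemma 1:* Fix a state $p$. Let each $\delta_i$ be any vector function of $\alpha_i$ with mean zero under $p_i$. Then, for every $F$,
$$\begin{aligned}EF(p+ra\delta)-F(p)&=E\big[f(\alpha)\{F(p+\delta)-F(p)\}\big]\\&=\tfrac12E\big[c(g_\alpha)\{F(p+\delta)-F(p)\}\big].\end{aligned}$$

*Proof:* Condition on $(x,y)$, the activated set, and the activated actions. These determine $r$, while the ignored actions remain independent with laws $p_i$. Since $F$ is linear in each $p_i$, the conditional mean of $r\{F(p+\delta)-F(p)\}$ is $F(p+ra\delta)-F(p)$. The first equality now follows from $E[r\mid\alpha]=f(\alpha)$. The second follows from $EF(p+\delta)=F(p)$. □

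*Lemma 2:* A network and its team version have the same drift,
$$E[p_{ij}(k+1)-p_{ij}(k)\mid p(k)=p]=bp_{ij}\Big(\frac{\partial f}{\partial p_{ij}}-f\Big),\tag{2}$$
and hence the same ODE. For every $b$, the error $e(k)$ is nonincreasing.

*Proof:* Lemma 1 with $F(\alpha)=1\{\alpha_i=j\}$ gives (2). Now take $F=f$. Form $\alpha'$ by retaining each $\alpha_i$ with probability $b$ and otherwise redrawing it from $p_i$. Then $f(p+\delta)=E[f(\alpha')\mid\alpha]$. Given the retained set $S$, the mean of $f(\alpha)f(\alpha')$ is $E\big[(E[f(\alpha)\mid\alpha_S])^2\big]\ge f(p)^2$. Thus the expected increment of $f$ is nonnegative. □

Equation (2) is [1, Lemma 1]. Monotonicity for teams goes back to Narendra and Wheeler [11].

*Theorem 2:* Let $\mathcal A$ be an SQ algorithm with $Q$ queries and tolerance $\tau$. Let $P$ be a distribution on rules, and let $\gamma,\epsilon\in(0,1)$. There is $B=\mathrm{poly}(Q,1/\tau,1/\gamma,1/\epsilon)$ such that, for each $b\le1/B$, there is a random network with the following properties.

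1) Its size is at most $B\log^2(1/b)$. Every automaton has two actions and starts from $(1/2,1/2)$.
2) For every $D$ with $E_P|c(g)|\ge\gamma$ and every $k\ge\lfloor b^{-2}\rfloor$, $e(k)$ exceeds the error of $\mathcal A$ on $D$ by at most $\epsilon$.
3) If $\mathcal A$, its queries, its output and the rules drawn from $P$ are computable in polynomial time, then the fixed units form a circuit of polynomial size.

*Proof:* See the Appendix. □

*Remark 1:* The mechanism is as follows. An automaton whose action does not affect the reward has no drift. Its probabilities nevertheless spread toward 0 and 1, and its mean response to later reinforcement decreases. This is analogous to the loss of heterozygosity under genetic drift. The rate of loss is $b^2$ times the probability of a rewarded activation.

If the network outputs a random guess $\xi$ and activates the automaton when $\psi(x,\xi)=1$, that probability is $E\psi/2$. Two populations of automata, activated differently and reinforced equally, therefore separate in a direction that answers a query. This happens over about $b^{-2}$ steps, whereas the ODE approximation concerns $O(b^{-1})$ steps.

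We turn to necessity. One update can record many bits of a single context in the pattern of activations, so a simulation by statistical queries is not immediate. The next lemma is used to show that future performance is nearly a low degree polynomial of this pattern.

Let the instants occur at the points of a Poisson process of rate one. Let $W_t(p)$ be the expected value of $f$ after time $t$, starting from $p$. Put $\beta=b^{1/6}$.

*Lemma 3:* Suppose $b\le(4N)^{-6}$. The function $W_t$ extends to an entire function of $p$. Moreover, let $p$ be a state, and suppose each $\delta_i$ is either $0$ or $b(e_{\alpha_i}-p_i)$ with $p_{i\alpha_i}\ge\beta^2$. Then
$$|W_t(p+z\delta)|\le3\quad\text{for all }t\ge0\text{ and complex }|z|\le1/\beta .$$

*Proof:* A *record* $\omega$ is a set of activated automata together with their actions $\omega_i$. Rewarded steps with record $\omega$ occur at rate
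$$\Lambda_\omega(p)=w_\omega\prod_{i\in\omega}p_{i\omega_i},$$
where $w_\omega\ge0$ depends only on $D$ and the wiring. The total rate $\Lambda=\sum_\omega\Lambda_\omega$ equals $f$ at every state.

For a sequence of records $\omega^0,\omega^1,\ldots$, let $p^m$ be the result of the first $m$ updates, with $p^0=p$. Writing $t_0=0$ and $t_{l+1}=t$, we have
$$W_t(p)=\sum_{l\ge0}\ \sum_{\omega^0,\ldots,\omega^l}\ \int_{0<t_1<\cdots<t_l<t}\ \prod_{m=0}^{l}\Lambda_{\omega^m}(p^m)\,e^{-(t_{m+1}-t_m)\Lambda(p^m)}\,dt_1\cdots dt_l .\tag{3}$$
The sum over the last record supplies the final value of $f$. For complex $p$ in a bounded set, the $p^m$ are affine in $p$ and uniformly bounded. The region of integration has volume $t^l/l!$. Thus (3) converges locally uniformly and is entire.

Fix any sequence of records. Suppose automaton $i$ has been updated $s$ times, $s'$ of them with action $j$. The current probability of $j$ is then at least $(1-b)^s(p_{ij}+s'b)$. Replacing the initial state by $p+z\delta$ changes this probability by $z(1-b)^s\delta_{ij}$. It is therefore multiplied by $1+z\nu$, where
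$$|\nu|\le|\delta_{ij}|/(p_{ij}+s'b),$$
and we take $\nu=0$ if $\delta_{ij}=0$. Summing over the successive uses of this action,
$$\sum\nu^2\le\delta_{ij}^2\Big(\frac1{p_{ij}^2}+\frac1{bp_{ij}}\Big)\le2\beta^4 .$$
Here $|\delta_{ij}|\le b$ and $p_{ij}\ge\beta^2$ are used for $j=\alpha_i$, and $|\delta_{ij}|=bp_{ij}$ otherwise.

Let $\bar\nu_m$ be the sum of the $|\nu|$ belonging to record $\omega^m$. By the Cauchy–Schwarz inequality,
$$\sum_m|z|^2\bar\nu_m^2\le\beta^{-2}\cdot N\cdot2N\beta^4\le1/8 .$$
The rate of $\omega^m$ is multiplied by some $1+\theta_m$, where $|\theta_m|\le e^{|z|\bar\nu_m}-1\le\sqrt2\,|z|\bar\nu_m$. Hence $\sum|\theta_m|^2\le1/4$, and
$$\prod_m|1+\theta_m|\le\prod_m(1+\mathrm{Re}\,\theta_m)e^{2|\theta_m|^2}\le e^{1/2}\prod_m(1+\mathrm{Re}\,\theta_m).$$

So the modulus of the integrand in (3), at $p+z\delta$, is at most $e^{1/2}$ times the integrand with every rate replaced by its real part. The sequence of records was arbitrary. Thus, after every history, these real parts are nonnegative and sum to at most $3/2$. They are the rates of a nonexplosive jump process, for which (3) is the expected total rate at time $t$. This gives $|W_t(p+z\delta)|\le\frac32e^{1/2}<3$. □

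*Theorem 3:* Consider any network with $b\le(4N)^{-6}$, any $T$, and any $\epsilon\in(0,1)$. There is an SQ algorithm whose error is at most $e(T)+\epsilon$ on every $D$. Its number of queries and inverse tolerance are polynomial in $T$, $1/b$ and $1/\epsilon$.

*Proof:* We use Lindeberg's method of replacing one step at a time by a step with matching moments. A random network is first drawn by the algorithm, so the network may be taken as fixed. Let $t=2T+16/\epsilon$, let $d$ be the least integer with $7t\beta^d\le\epsilon/2$, and let $\tau=\beta^{3d}$.

At state $p$, the algorithm draws $\alpha\sim p$. The binary vector $ra$ is now a known function of $(x,y)$. The algorithm queries $E\prod_{i\in S}(ra_i)$ for all nonempty $S$ with $|S|\le2d$. It chooses a distribution on binary vectors whose corresponding moments are within $\tau$ of the answers. One exists, namely the true distribution. It draws $a'$ from the chosen distribution and moves to $p+a'\delta$.

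We claim that, for every $s\ge0$,
$$|EW_s(p+ra\delta)-EW_s(p+a'\delta)|\le7\beta^d.\tag{4}$$
Let $R=\{i:p_{i\alpha_i}<\beta^2\}$. By independence, $\Pr\{|R|>d\}\le(N\beta^2)^{d+1}\le\beta^d$. Fix $\alpha$ with $|R|\le d$, and regard $W_s(p+a\delta)$ as a function of an arbitrary binary vector $a$.

For each setting of $a$ on $R$, apply Lemma 3 at the state $p+\sum_{i\in R}a_i\delta_i$, in the direction $\sum_{i\notin R}a_i\delta_i$. By Cauchy's estimate, the Taylor polynomial of degree $d$ has error at most $3\sum_{m>d}\beta^m\le\beta^d$ at $z=1$. It has degree at most $d$ in the variables $a_i$, $i\notin R$. Multiply by the indicator of the setting on $R$ and sum over settings. This gives a multilinear polynomial of degree at most $2d$ which is within $\beta^d$ of $W_s(p+a\delta)$ for every binary $a$.

The polynomial is bounded by 2 on binary vectors. By inclusion–exclusion, each coefficient is at most $2\cdot2^{2d}$ in modulus. There are at most $(2N)^{2d}$ coefficients, so their moduli sum to at most $2\beta^{-2d}$. The moments of $ra$ and $a'$ differ by at most $2\tau$. The left side of (4) is therefore at most $\beta^d+2\beta^d+4\beta^d$, as claimed.

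Run the simulation on a Poisson clock, and let $\tilde p(s)$ be its state. By the backward equation for $W$ and by (4), the function $s\mapsto EW_{t-s}(\tilde p(s))$ changes at rate at most $7\beta^d$. Hence
$$Ef(\tilde p(t))\ge W_t(p(0))-\epsilon/2 .$$
By Chebyshev's inequality, fewer than $T$ steps occur with probability at most $\epsilon/4$. Lemma 2 then gives $W_t(p(0))\ge1-e(T)-\epsilon/4$. Cutting off the simulation after $2t$ steps costs at most a further $\epsilon/16$.

The algorithm outputs $g_\alpha$, with $\alpha$ drawn from its final state. It makes at most $2t\beta^{-2d}$ queries, and $\beta^{-d}\le14t/(\epsilon\beta)$. □

*Theorem 4:* Let $b\le(4N)^{-6}$ and $T\le b^{-C}$, where $C\ge1$. Put $Z(\alpha)=|c(g_\alpha)|$. For every network and every $D$,
$$e(T)\ge\tfrac12-b-4b^{-C(2C+5)}\,EZ(p(0)).$$

*Proof:* Call an action *negligible* if its current probability is below $b^{C+2}$. The probability that any negligible action is drawn in $T$ steps is at most $TNb^{C+2}\le b$.

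At a state $p$, obtain $\delta'$ from the $\delta$ of (1) by setting the coordinates of negligible actions to zero. Each $\delta'_i$ has mean zero, and $p+ra\delta'\ge0$. If no negligible action is drawn, then $\delta\le\delta'$ coordinatewise, so $Z(p+ra\delta)\le Z(p+ra\delta')$.

Let $\Gamma=\prod_i(1+b/p_{i\alpha_i})$, where factors with negligible $\alpha_i$ are omitted. Then $0\le Z(p+\delta')\le\Gamma Z(p)$, and Lemma 1 gives
$$EZ(p+ra\delta')\le Z(p)\big(1+\tfrac12E[Z(\alpha)\Gamma]\big).\tag{5}$$

Put $s=1/(2C+4)$. For $\pi\ge b^{C+2}$, the mean value theorem gives
$$\pi\{(1+b/\pi)^{1+s}-1\}\le2b(1+b/\pi)^s\le2\sqrt b .$$
By independence, $E\Gamma^{1+s}\le\exp(2N\sqrt b)\le2$. Splitting according to whether $\Gamma\le b^{-C/s}$,
$$E[Z(\alpha)\Gamma]\le b^{-C/s}Z(p)+2b^C .$$
Thus the right side of (5) is at most $(1+2b^C)Z(p)$ whenever $Z(p)\le Z^*:=b^{C(2C+5)}$.

Consider $(1+2b^C)^{-k}Z(p(k))$. Set it to zero once a negligible action is drawn, and stop it if $Z(p(k))$ exceeds $Z^*$ before that. The result is a nonnegative supermartingale. Since $(1+2b^C)^T<8$, it is stopped in this way by instant $T$ with probability at most $8EZ(p(0))/Z^*$. Therefore
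$$EZ(p(T))\le Z^*+b+8EZ(p(0))/Z^* .$$
The theorem follows from $f\le(1+Z)/2$ and $Z^*\le b$. □

*Proof of Theorem 1:* If both conditions hold, apply Theorem 2. The size is at most $\mathrm{poly}(n/\epsilon)\log^2(1/b)$, so some inverse polynomial $b$ satisfies $(4N)^6\le1/b$.

Conversely, suppose Definition 3 holds. Theorem 3 gives SQ learnability. Now take $\epsilon=0.01$ and $T=\lfloor b^{-C}\rfloor$, so that $e(T)\le0.46$. Theorem 4 gives
$$EZ(p(0))\ge b^{C(2C+5)}/200\ge1/\mathrm{poly}(n).$$
The law of the rule $g_\alpha$ drawn at the initial instant is thus a head start. □

*Remark 2:* Theorems 3 and 4 allow any initial probabilities and any numbers of actions. Theorem 2 uses only two actions, two levels and a uniform start. The additional freedom therefore does not enlarge the set of learnable problems.

## IV. Teams and Hierarchies for Pattern Recognition

In this section, $x$ has an unknown distribution $\mu$, and $y=\ell(x)$ for an unknown rule $\ell$ in a class $\mathcal C_n$. The label is then reversed independently with an unknown probability $\eta\le0.45$. The target is the Bayes error $e^*=\eta$.

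The *margin complexity* $\mathrm{mc}(\mathcal C_n)$ is the least $\Delta$ for which there are vectors $\Phi(x)$ and $w_\ell$ in a Euclidean unit ball with $\ell(x)\langle w_\ell,\Phi(x)\rangle\ge1/\Delta$ for all $x$ and $\ell$. We use the following known results.

*Fact 1* ([8], [13]; stated in this form in [12]): Let $g_1,\ldots,g_m$ be random rules. Suppose that for each $\ell\in\mathcal C_n$ and each $\mu$, with probability at least $1/2$, some $|E_\mu[\ell g_i]|\ge1/m$. Then $\mathrm{mc}(\mathcal C_n)\le4m^{3/2}$.

*Fact 2* ([14], [15]): Halfspaces on $\{0,1\}^n$ have margin complexity $2^{\Omega(n)}$.

*Fact 3:* Under arbitrary $\mu$, halfspaces on $\{0,1\}^n$ are SQ learnable in polynomial time [16], [17], and every class of polynomial margin complexity is SQ learnable [12]. Both statements persist under the above noise [7], [17].

For the last assertion, each query splits into a part independent of the label and a correlation, which the noise multiplies by $1-2\eta$. One tries a grid of values of $\eta$ and keeps the best resulting rule.

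Suppose $E_P|E_\mu[\ell g]|\ge\gamma$ for all $\ell$ and $\mu$. A rule drawn from $P$ then has absolute correlation at least $\gamma/2$ with probability at least $\gamma/2$. Applying Fact 1 to $\lceil2/\gamma\rceil$ independent draws gives
$$\mathrm{mc}(\mathcal C_n)\le4\lceil2/\gamma\rceil^{3/2}.\tag{6}$$

*Corollary 1:* A class is learnable by hierarchical networks under all distributions, in the sense of Definition 3, if and only if its margin complexity is polynomial. This holds both without noise and with noise up to $0.45$.

*Proof:* Necessity follows from Theorem 1 and (6). For sufficiency, only a head start is needed, by Fact 3. Let $g(x)=\mathrm{sign}\langle\gamma_0,\Phi(x)\rangle$, where $\gamma_0$ is a standard Gaussian vector. The arcsine formula for Gaussian signs gives
$$E\big[\mathrm{sign}\langle\gamma_0,w_\ell\rangle\,g(x)\ell(x)\big]\ge\frac2{\pi\,\mathrm{mc}(\mathcal C_n)}$$
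for every $x$. Hence $E|c(g)|\ge2(1-2\eta)/(\pi\,\mathrm{mc}(\mathcal C_n))$. □

The next theorem separates the two architectures.

*Theorem 5:* Let $\mathcal P_n$ consist of the above environments in which $\ell$ is a halfspace and $\mu\{\ell=+1\}\ge3/4$.

1) For every $\epsilon>0$, there is a random hierarchical network, started from uniform probabilities, with $e(k)\le\eta+\epsilon$ for all $D\in\mathcal P_n$ and all $k\ge\mathrm{poly}(n/\epsilon)$. Its size, its number of fixed units and $1/b$ are polynomial in $n/\epsilon$.
2) For every random network of teams and every $T$, there is a noiseless $D\in\mathcal P_n$ with
$$e(T)\ge\tfrac14-(T+1)2^{-\Omega(n)}.$$
This holds for any size, learning parameters and initial state. In particular, it holds for the team version of the network in 1), which has the same ODE.

*Proof:*

1) The constant rule $+1$ has correlation at least $(1-2\eta)/2\ge1/20$. Apply Theorem 2 and Fact 3.

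2) Let $x_0=(0,\ldots,0,1)$. Consider a reference run in which the team, on drawing $\alpha$, is rewarded with probability
$$f_0(\alpha)=\tfrac12\,1\{g_\alpha(x_0)=+1\}+\tfrac14 .$$
Let $P$ be the law of $g_\alpha$, restricted to the face $x_n=0$, at a uniformly chosen instant $k\in\{0,\ldots,T\}$ of this run. By (6) and Fact 2, there are a halfspace $\ell$ and a distribution $\mu'$ on that face with $E_P|E_{\mu'}[\ell g]|\le2^{-\Omega(n)}$. Replacing $\ell$ by $-\ell$ if necessary, assume $\mu'\{\ell=+1\}\ge1/2$.

Extend $\ell$ to a halfspace with $\ell(x_0)=+1$. Let $\mu$ put mass $1/2$ on $x_0$ and distribute the rest according to $\mu'$. The resulting noiseless environment belongs to $\mathcal P_n$, and
$$f(\alpha)=f_0(\alpha)+\tfrac14E_{\mu'}[\ell g_\alpha].$$

The update of a team depends only on $p$, $\alpha$ and $r$. The true and reference runs can therefore be coupled until their rewards first differ. This happens at instant $k$ with probability at most the reference expectation of $|f(\alpha)-f_0(\alpha)|$ at that instant. Since $f_0\le3/4$,
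$$Ef(p(T))\le\tfrac34+\tfrac14(T+1)\,E_P|E_{\mu'}[\ell g]| .\qquad\square$$

Error $1/4$ is attained on these noiseless environments by always announcing the larger class. In the worst case, teams do essentially no better for exponentially many steps.

*Example 1:* Conjunctions have polynomial margin complexity, so hierarchical networks learn them under every distribution. By the coupling above, $T$ steps of a team can be simulated, with failure probability at most $\epsilon$, from $T$ queries for $c(g_\alpha)$ with tolerance $\epsilon/T$. Feldman [18] proved that polynomially many such queries, of inverse polynomial tolerance, cannot learn conjunctions under every distribution. Thus teams fail in polynomial time even for this class.

*Example 2:* Neither condition of Theorem 1 can be omitted. Halfspaces with unrestricted class probabilities are SQ learnable, but have no head start by (6) and Fact 2. Next, put mass $1/2$ on a positive point $x_0$, and spread the rest uniformly over the face $x_n=0$, labeled by an unknown nonconstant parity. This problem has a head start, but it is not SQ learnable because parities are not [7].

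## V. Conclusion

The two class problems which $L_{R-I}$ networks with a low common learning parameter can learn in polynomial time have been characterized. Given a weakly correlated rule, a suitably wired hierarchical network matches any statistical query algorithm from a uniform start, and no network in this regime can do more. Hierarchies can be exponentially faster than teams, by a mechanism that is absent from their common ODE.

The wiring used here depends on the algorithm being emulated and on $b$, and the polynomial bounds have high degree. The power of hierarchies whose learning parameter is large in relation to their size is not determined in this paper.

## Appendix

*Proof of Theorem 2:*

It suffices to obtain excess error $O(\epsilon)$. We may assume that $\tau\le\epsilon\le1/4$ are powers of two, and that $\mathcal A$ makes exactly $Q$ queries and outputs a rule whatever the answers. Constants in $O(\cdot)$ are absolute. A *guess* is a fair random output.

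*Step 1: Reduction to comparisons.* Draw the random bits of $\mathcal A$ in advance. Append a query for the error of its output, and replace the output by a guess if the answer exceeds $1/2-\tau$. With valid answers, the output now has nonnegative correlation, and its error has increased by at most $2\tau$.

Let $L$ be the least power of two with $L\ge(Q+1)/\epsilon$, and put $\kappa=\tau/(2L)$. For each query position, draw an independent offset $\omega$ uniformly from the multiples of $\tau/L$ in $[0,\tau)$. Answer the query $\psi$ by comparing $E\psi$ with $\omega,\omega+\tau,\ldots,\omega+1-\tau$. Return the largest threshold exceeded, or 0 if there is none. This is a valid answer.

The query is independent of its own offset, and at most one multiple of $\tau/L$ is at distance less than $\kappa$ from $E\psi$. So, with probability at least $1-\epsilon$, every comparison actually made has gap at least $\kappa$.

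Put the trivial comparison of $\psi\equiv1$ with 0 at the beginning. Repeat it until the total number $q$ of comparisons is a power of two. We now have a comparison $(\psi_s,\theta_s)$ for each string $s$ of fewer than $q$ previous answers $\pm1$, and an output $h_s$ for each string of length $q$. Let $s^*$ be the string of true answers. Outside the exceptional event,
$$s_1^*=1,\qquad s_j^*\big(E\psi_{s^*_{<j}}-\theta_{s^*_{<j}}\big)\ge\kappa,\qquad c(h_{s^*})\ge0.\tag{7}$$

*Step 2: A weak rule.* Let $m$ be the least power of two with $m\ge2L/\gamma$. Draw $g_1,\ldots,g_m$ from $P$, and weights $w_1,\ldots,w_m$ uniformly from $\{0,1/L,\ldots,1-1/L\}$, all independently. The randomized rule $G$ picks $l$ uniformly, uses $g_l$ with probability $w_l$, and guesses otherwise. Thus $c(G)=m^{-1}\sum_l w_lc(g_l)$.

Except with probability $e^{-L}$, some $|c(g_l)|\ge\gamma/2$. Given the other weights, at most one value of this $w_l$ violates
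$$|c(G)|\ge\gamma':=\gamma/(4mL).\tag{8}$$
So (7) and (8) hold with probability $1-O(\epsilon)$. Fix draws for which they do.

*Step 3: The network.* For a sufficiently small absolute constant $c_0$ and a sufficiently large one $C_0$, set
$$\vartheta=\frac{\gamma'\epsilon\kappa}{384q^3},\qquad\zeta=c_0\vartheta,\qquad v=\vartheta\zeta .$$
Thus $\zeta^2=c_0v$ and $v\le\zeta$. Let $M$ be the least power of two with
$$M\ge C_0\,q\log(1/b)/(\epsilon\zeta^4),$$
and let $\rho$ be the power of two in $(4qM\zeta b,\,8qM\zeta b]$. For a suitable polynomial $B$, the condition $b\le1/B$ ensures $M\le1/b$ and $\rho\le\epsilon$.

All automata have actions $\pm1$. They are grouped in *blocks* of $M$, and the automata of a block are activated together. First come $K$ coin blocks, which are always activated. They are followed by the *probe* blocks $A_1,B_1,\ldots,A_q,B_q$.

The product of the actions in a coin block is used as a random bit. If these bits were fair, they would supply the following independent quantities:

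- a guess $\xi$, and the randomness needed by $G$;
- a mode, which is *test* with probability $\epsilon$, *drive* with probability $\rho$, and *act* otherwise;
- a uniform $J\in\{1,\ldots,q\}$, and a uniformly chosen probe automaton $\iota$;
- a uniform multiple $\tilde\theta$ of $\tau/L$ in $[0,1)$.

Since $\rho\ge b$ and each of $q,m,L/\tau,1/\epsilon,M$ is at most $1/b$, it is enough to take $K=O(\log(1/b))$.

Let $\hat V_j$ be the average action in $B_j$ minus the average action in $A_j$. The *reading* $R_j$ is $\mathrm{sign}\,\hat V_j$ if $|\hat V_j|\ge v$, and 0 otherwise. The modes operate as follows.

- *Test.* The output is $\xi$. Pairs $j<J$ are activated and pairs $j>J$ are not. If some $R_j$ with $j<J$ is zero, pair $J$ is not activated. Otherwise, put $s=(R_1R_j)_{j<J}$. Activate $A_J$ if $\psi_s(x,\xi)=1$, and activate $B_J$ if $\tilde\theta<\theta_s$.
- *Drive.* All probes are activated. The output is $G(x)$ if $\alpha_\iota=+1$, and $\xi$ otherwise.
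- *Act.* All probes are activated. If all readings are nonzero, the output is $h_s(x)$ with $s=(R_1R_j)_{j\le q}$. Otherwise it is $\xi$.

This is a feedforward network of size $2M(K+2q)$. Its fixed part only counts, compares, and evaluates $\mathcal A$, its queries and the rules. Assertions 1) and 3) follow.

*Step 4: Estimates for one step.* Let $u_i=E[\alpha_i\mid p]$. By (2), the drift of $u_i$ is
$$d_i=b(1-u_i^2)\,\partial f/\partial u_i .$$
For a block $X$ with activation $a_X$, define
$$U_X=\frac1M\sum_{i\in X}u_i,\qquad H_X=\frac1M\sum_{i\in X}(1-u_i^2),\qquad\sigma_X=E[ra_X\mid p].$$
Put $\lambda=\rho c(G)/(8qMb)$, so that $\zeta\gamma'/2\le|\lambda|\le\zeta$. Define
$$\chi_j=s_j^*\,\mathrm{sign}\,\lambda,\qquad V_j=\chi_j(U_{B_j}-U_{A_j}),\qquad Y_j=s_j^*(H_{B_j}-H_{A_j}).$$
The readings $R_j=\chi_j$ encode the true answers, because $\chi_1\chi_j=s_j^*$.

Call a state *good* if every $H_X\ge1/4$ and every $V_j\ge-v/2$. The rest of this step concerns a good state.

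Even if one action is prescribed, the bias of each coin is at most $\exp\{-(M/4-1)/2\}$, since $|u|\le e^{-(1-u^2)/2}$. Replacing all coins by fair bits thus changes probabilities by $O(b^3)$, also conditionally on any one action. In particular,
$$d_i=O(b^4)\quad\text{for every coin automaton.}\tag{9}$$

By Hoeffding's inequality, every $\hat V_j$ is within $v/4$ of its mean, except with probability $2qe^{-Mv^2/64}\le b^3$. Changing one action moves $\hat V_j$ by at most $2/M<v/4$. So, outside the exceptional event and even after changing one action,
$$R_j\in\{0,\chi_j\}\text{ for all }j,\qquad R_j=\chi_j\text{ whenever }V_j\ge3v/2.\tag{10}$$

With fair coins, the test mode contributes a constant to $f(\alpha)$. The drive mode contributes a constant plus $b\lambda\sum\alpha_i$, the sum being over the probes. Under (10), the act mode contributes a constant plus
$$\tfrac12(1-\epsilon-\rho)\,c(h_{s^*})\prod_j1\{\chi_j\hat V_j\ge v\}.$$
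By (7), this is nondecreasing in each $\chi_j\hat V_j$. Hence, for an automaton in pair $j$,
$$d_i=b^2\lambda(1-u_i^2)\pm\chi_j\phi_i+O(b^4),\tag{11}$$
with the plus sign in $B_j$ and the minus sign in $A_j$. Here $0\le\phi_i\le b$, and $\phi_i=0$ if $V_j\ge3v/2$. Write $\bar\phi_j=M^{-1}\sum_{i\in A_j\cup B_j}\phi_i$.

The activations of $A_j$ and $B_j$ can differ only in the test mode with $J=j$. For fair coins,
$$\Pr\{\xi=y,\ \psi_s(x,\xi)=1\}=\tfrac12E\psi_s,\qquad\Pr\{\xi=y,\ \tilde\theta<\theta_s\}=\tfrac12\theta_s .$$
The readings are independent of $(x,y)$ and of the coins. Therefore (7) and (10) give
$$s_j^*(\sigma_{A_j}-\sigma_{B_j})\ge\frac{\epsilon\kappa}{2q}\,1\{V_l\ge3v/2\text{ for all }l<j\}-O(b^3).\tag{12}$$

*Step 5: The state remains good.* Let $T=\lfloor b^{-2}\rfloor$. At any state, the increments of $U_X$ and $H_X$ are respectively
$$\frac{bra_X}{M}\sum_{i\in X}(\alpha_i-u_i)$$
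and
$$-\frac{2bra_X}{M}\sum_{i\in X}u_i(\alpha_i-u_i)-\frac{b^2ra_X}{M}\sum_{i\in X}(\alpha_i-u_i)^2 .$$
The actions are independent and $0\le ra_X\le1$. Both increments thus have conditional second moment $O(b^2/M)$. By Doob's inequality, the martingale parts of all the $U_X$ and $H_X$ stay within $\zeta^2$ up to instant $T$, except with probability
$$O\big((K+q)/(M\zeta^4)\big)=O(\epsilon).$$
Assume from now on that they do.

The average $M^{-1}\sum_{i\in X}(\alpha_i-u_i)^2$ has mean $H_X$ and standard deviation at most $2/\sqrt M$. The drift of $H_X$ is consequently
$$-b^2\sigma_XH_X-\frac2M\sum_{i\in X}u_id_i+O(b^2/\sqrt M).\tag{13}$$

Let $k_0$ be the first instant at which the state is not good, or $T$ if that is earlier. For $k\le k_0$, (11) gives
$$V_j(k)=\sum_{l<k}\big\{b^2|\lambda|Y_j(l)+\bar\phi_j(l)\big\}+O(\zeta^2).\tag{14}$$
Apply (14) at the last $k<k_0$ with $\bar\phi_j(k)>0$, if there is one. There $V_j(k)<3v/2$ and $\bar\phi_j(k)\le2b$. Since $|Y_j|\le1$, we obtain $\sum_{l<k_0}\bar\phi_j(l)=O(\zeta)$.

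Together with (9), (11) and (13), this yields
$$H_X(k)=1-b^2\sum_{l<k}\sigma_X(l)H_X(l)+O(\zeta)\qquad(k\le k_0).$$
Put $S_X(k)=b^2\sum_{l<k}\sigma_X(l)\in[0,1]$. Without the error term, the solution is $\prod_{l<k}(1-b^2\sigma_X(l))=e^{-S_X(k)}+O(b^2)$. The discrete Gronwall inequality gives
$$H_X(k)=e^{-S_X(k)}+O(\zeta).\tag{15}$$
By the mean value theorem, for some $w\in[0,1]$,
$$Y_j(k)=e^{-w}s_j^*\{S_{A_j}(k)-S_{B_j}(k)\}+O(\zeta).\tag{16}$$

Equations (12) and (16) give $Y_j\ge-O(\zeta)$, and then (14) gives $V_j\ge-O(\zeta^2)$. The implied constants do not depend on $c_0$. For small $c_0$ we have $V_j\ge-v/2$, and (15) gives $H_X\ge1/4$. The state at $k_0$ is thus good, so $k_0=T$.

*Step 6: The comparisons are answered in order.* Let $T_1=\lfloor T/(2q)\rfloor$, so that $b^2T_1\ge1/(4q)$. We show by induction on $j$ that
$$V_j(k)\ge3v/2\quad\text{for }2jT_1\le k\le T .$$
Suppose this holds for all smaller indices. The indicator in (12) then equals one from instant $(2j-2)T_1$ onward. By (16),
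$$Y_j(k)\ge\frac{\epsilon\kappa}{24q^2}-O(\zeta)\quad\text{for }(2j-1)T_1\le k\le T .$$
At earlier instants $Y_j\ge-O(\zeta)$, and always $\bar\phi_j\ge0$. For $k\ge2jT_1$, (14) therefore gives
$$V_j(k)\ge\frac{\zeta\gamma'}2\cdot\frac1{4q}\cdot\frac{\epsilon\kappa}{24q^2}-O(\zeta^2)=2v-O(c_0v)\ge\frac{3v}2 .$$
This completes the induction.

By (10), at instant $T$ the network outputs $h_{s^*}(x)$ except with probability $\epsilon+\rho+O(b^3)$. Now average over the initial draws. The discarded events have total probability $O(\epsilon)$, and the answers of Step 1 are valid. Thus $e(T)$ is at most the error of $\mathcal A$ plus $O(\epsilon)$. Lemma 2 extends the bound to every later instant, which proves assertion 2). □
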